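\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\Theta}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ET}{\mathsf{E}^{\Theta}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}
\title{Labeled island particle models for many processes in one random environment: the sharp number of islands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random environment is usually shared: all the aircraft of a sector fly through the same wind. Filtering $K$ processes together with their environment is a high-dimensional problem with no spatial decay of correlations. We show that the labeled island particle algorithm escapes the curse of dimensionality in this problem, and we determine how many islands it needs.

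Let the environment be a finite Markov chain with entropy rate $H$, and let the filter of one process, given the environment, forget at exponential rate $\lambda$. Over horizons $K^{o(1)}$, the joint predictor of the environment and of all the processes is approximated in total variation by $K^{H/(2\lambda)+o(1)}$ islands with $K^{1+o(1)}$ particles per process. For every such environment and every $\lambda$, there is a model in which neither exponent can be lowered. The first cannot be lowered by any mixture of product measures, however it is computed. For an environment in $[0,1]^d$, the critical number of islands is $\exp\{(d/(8\lambda)+o(1))\log^2K\}$. For mixing processes in a finite environment, periodic restarts give forecasts that are accurate uniformly in time at polynomial cost. Finally, we apply the results to a fleet of mobiles pushed by an unknown force.
\end{abstract}

\section*{Introduction}

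This paper concerns a population of processes that evolve in one random environment and are observed with noise. In air traffic management the wind is learned from the tracks of many aircraft, and it is then used to predict each of them \cite{LL}. Asset prices with a common factor, and animal populations under a common climate, have the same structure. The $K$ processes are independent once the environment is known. Since it is hidden, an observation of one of them is informative about all the others.

Ichard and Verg\'e \cite{IV} proposed the labeled island particle algorithm for a process in a dynamic environment, building on the island models of \cite{VDDM} and on Feynman-Kac models in random media \cite{DM}. Each of $N_1$ islands carries a value of the environment and a filter with $N_2$ particles. They gave error bounds of order $N_1^{-1/2}+N_2^{-1/2}$ for one process. The algorithm is a Rao-Blackwellised filter \cite{DFMR} whose inner filters are approximated as in \cite{JWD,CJP}. For $K$ processes one gives each island $K$ separate inner filters and multiplies their weights. This factorization is not new; see \cite{MTKW,PDLN,KCJ} for versions of it. Our question is whether the two levels pay off when $K$ is large.

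The existing theory does not answer it. The bootstrap filter needs exponentially many particles in high dimension \cite{BBL}. The weight of an island is a product of $K$ factors, so the constants of \cite{IV} also grow exponentially with $K$. The same holds for the bounds of Chopin, Del Moral and Rubenthaler \cite{CDR} on path-dependent potentials. Local particle filters \cite{RvH} accept a bias and rely on spatial decay of correlations, which a common environment destroys. Space-time and nested filters \cite{BCJKZ,NLS} have polynomial guarantees in special cases, such as independent coordinates. We know of no bound polynomial in $K$ for a consistent particle filter in the present setting.

We prove such a bound and show that it is sharp. The exponent has a simple explanation. If two histories of the environment agree over the last $L$ steps, they give filters for one process that differ by about $e^{-\lambda L}$. A population of size $K$ detects differences of order $K^{-1/2}$. It therefore remembers $L=\log K/(2\lambda)$ steps of the environment, and there are
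\[
e^{HL}=K^{H/(2\lambda)}
\]
plausible histories of that length. One island for each of them is enough, up to lower order factors, and in the worst case it is necessary (Theorems \ref{thm:upper} and \ref{thm:lower}). The upper bound does not require the environment to be identifiable or the interaction to be weak. It follows from an inequality for the two-level algorithm that needs no stability assumption and in which the errors of the $K$ inner filters add (Theorem \ref{thm:general}).

Several ingredients have antecedents. Sample sizes are related to density ratios in \cite{CD} for importance sampling and in \cite{G+} for sequential Monte Carlo. Lemma \ref{lem:one} is a bound of that kind, in a form that tensorizes. The change of measure for the inner filters comes from \cite{ADH,CJP}, the truncation of histories from \cite{CDR}, and the covering argument from \cite{YB}. The use of mutual information to bound the memory needed for prediction comes from \cite{SKLV}, and the use of noisy parities in hardness proofs for hidden Markov models from \cite{MR}.

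Throughout, the data are generated by the model and errors are averaged over the data. The lower bounds hold for explicit models, not for every model. Uniformity in time is proved for forecasts made with restarts, and is not claimed for the algorithm without them.

The model is set up in Section \ref{sec:model} and the algorithm in Section \ref{sec:algo}. Section \ref{sec:upper} contains the error bounds, and Section \ref{sec:lower} shows that they are sharp as $K\to\infty$. Section \ref{sec:ex} treats a fleet of mobiles.

\section{Feynman-Kac models for a population in a random medium}\label{sec:model}

\subsection{Example of a fleet in a random medium}\label{sec:fleet}
Take $K$ copies of the mobile of \cite[Section 1.1]{IV}, following the same course and pushed by the same force $\T_p\in\RR^2$. The state $X^k_p\in\RR^3$ consists of a planar position and a speed, and
\begin{equation}\label{eq:fleet}
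X^k_p=F_1X^k_{p-1}+F_2\T_p+B^{X,k}_p,\qquad Y^k_p=X^k_p+B^{Y,k}_p,\qquad \T_p=f(\T_{p-1})+B^\T_p .
\end{equation}
Here $F_1,F_2$ are fixed matrices and $f$ is bounded; in \cite{IV}, $f(\theta)=(\cos\theta^1,\sin\theta^2)$. The noises are independent centered Gaussians with positive definite covariances $\Sigma^X,\Sigma^Y,\Sigma^\T$. The $X^k_{-1}$ are known and $\T_0$ is Gaussian. We want the joint law of the force and of the whole fleet given the past observations.

\subsection{Notations}
All spaces are Polish, $a_{m:n}=(a_m,\dots,a_n)$, and $K\ge3$. The total variation distance $\|\mu-\nu\|$ takes values in $[0,1]$. We put
\[
\psi(x)=(\sqrt x-1)^2,\qquad D_2(\mu|\nu)=\log\int\Big(\frac{d\mu}{d\nu}\Big)^2d\nu .
\]
The divergence $D_2$ is additive over products, decreases under Markov kernels and dominates relative entropy. For random elements $a,b,c$, we write $r(a;b\,|\,c)$ for the conditional density of $b$ given $(a,c)$ divided by its conditional density given $c$, both evaluated at $b$. Constants $C,c>0$ depend only on the parameters in the assumptions, and never on $K,n,N_1,N_2$.

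\subsection{The model}
The environment $(\T_p)_{p\ge0}$ is a Markov chain on $\ET$ with kernels $M^\T_p$. Given the environment, the pairs $(X^k,Y^k)$, $1\le k\le K$, are independent hidden Markov models:
\[
X^k_0\sim M^k_{\T_0,0},\qquad X^k_p\sim M^k_{\T_p,p}(X^k_{p-1},\cdot),\qquad Y^k_p\sim G^k_{\T_p,p}(X^k_p,y)\,dy .
\]
We assume that $M^\T_p$ and $M^k_{\theta,p}$ have densities $m^\T_p$ and $m^k_{\theta,p}$ with respect to $\sigma$-finite reference measures. The processes need not be identical. We write $X_p=(X^k_p)_{k\le K}$ and $Y_p=(Y^k_p)_{k\le K}$.

The \emph{quenched predictor} of process $k$, and its extension to the next observation, are
\[
\eta^k_{\theta_{0:p}}=\Law(X^k_p\mid\T_{0:p}=\theta_{0:p},Y^k_{0:p-1}),\qquad
\kappa^k_{\theta_{0:p}}(dx,dy)=\eta^k_{\theta_{0:p}}(dx)\,G^k_{\theta_p,p}(x,y)\,dy .
\]
We only consider histories under which the past data have positive density. The targets are the joint predictor
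\[
\eta_n=\Law(\T_n,X_n\mid Y_{0:n-1})
\]
and the likelihood $Z_n$ of $Y_{0:n-1}$. Thus $\eta_n$ is the average of $\delta_{\T_n}\otimes\bigotimes_k\eta^k_{\T_{0:n}}$ under the Feynman-Kac flow in distribution space of \cite{DM,IV}.

\section{Algorithm derivation}\label{sec:algo}

An island $\tilde x=(\theta,\xi)$ consists of a label $\theta\in\ET$ and of particles $\xi^{k,j}$, $k\le K$, $j\le N_2$. Its potential at time $p$ is
\[
\tilde G_p(\tilde x)=\prod_{k=1}^K\frac1{N_2}\sum_{j=1}^{N_2}G^k_{\theta,p}(\xi^{k,j},Y^k_p).
\]
To mutate it, draw a label $\theta'\sim M^\T_{p+1}(\theta,\cdot)$. Then, independently for each $k$, draw $N_2$ independent particles from
\[
\phi^k_{p+1}(\tilde x,\theta';\cdot)=\sum_{j}\frac{G^k_{\theta,p}(\xi^{k,j},Y^k_p)}{\sum_{l}G^k_{\theta,p}(\xi^{k,l},Y^k_p)}\,M^k_{\theta',p+1}(\xi^{k,j},\cdot).
\]
Call this kernel $\tilde M_{p+1}$. Whenever all the weights in a selection vanish, we replace them by equal weights.

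\medskip
\noindent\textbf{Labeled island particle algorithm.}
\begin{enumerate}
\item Independently for $i\le N_1$, draw $\theta^i_0$ from the law of $\T_0$, and the particles of process $k$ independently from $M^k_{\theta^i_0,0}$. This gives the islands $\tilde X^i_0$.
\item At time $p$, select $N_1$ islands multinomially with probabilities $\omega^i_p\propto\tilde G_p(\tilde X^i_p)$. Mutate them independently with $\tilde M_{p+1}$ to obtain the $\tilde X^i_{p+1}$.
\end{enumerate}

For $K=1$ this is Algorithm 2 of \cite{IV}, and for $N_2=1$ it is the bootstrap filter. One step costs $O(KN_1N_2)$. The estimators are
\begin{equation}\label{eq:est}
\hat\eta_n(d\theta,dx)=\sum_{i}\omega^i_{n-1}M^\T_n(\theta^i_{n-1},d\theta)\prod_k\phi^k_n(\tilde X^i_{n-1},\theta;dx^k),\qquad
\hat Z_n=\prod_{p<n}\frac1{N_1}\sum_i\tilde G_p(\tilde X^i_p).
\end{equation}
Taking the label and one particle per process from each island at time $n$ gives $N_1$ conditionally independent draws from $\hat\eta_n$. We measure the error by
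\[
\Err_n=\E\|\hat\eta_n-\eta_n\|+\E\,|\hat Z_n/Z_n-1| .
\]
The total variation is taken on the joint space of the environment and all $K$ processes.

\section{Error bounds}\label{sec:upper}

\subsection{A bound without stability assumptions}
Fix $n\ge1$. For $p<n$ define
\[
I_p=r\big(\T_{0:p};\,(Y_{p:n-1},\T_n,X_n)\bigm|Y_{0:p-1}\big),\qquad
J^k_p=r\big(X^k_p;\,(Y^k_{p:n-1},X^k_n)\bigm|\T_{0:n},Y^k_{0:p-1}\big).
\]
The first ratio measures what the future of the population reveals about the past environment. The second involves only one process in a known environment. Set
\[
S_1=\E\Big[1\wedge\frac1{N_1}\sum_{p<n}I_p\Big],\qquad S_2=\sum_{k=1}^K\E\Big[1\wedge\frac1{N_2}\sum_{p<n}J^k_p\Big].
\]

\begin{thrm}\label{thm:general}
There is a universal constant $C$ such that $\Err_n\le C\sqrt{S_1+S_2}$ for every model and all $K,n,N_1,N_2$.
\end{thrm}

We use the following lemma at both levels. Consider a hidden Markov model $(U_p,O_p)_{p<n}$ in which $O_p$ has density $g_p(U_p,\cdot)$ and the kernel from $U_p$ to $U_{p+1}$ may depend on $O_p$. Run a bootstrap filter with $N$ particles. Let $\Lambda_p$ be its estimate of the likelihood of $O_{0:p-1}$, divided by the true likelihood.

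\begin{lmm}\label{lem:one}
The sequence $(\Lambda_p)$ is a martingale of mean one, and
\[
\E\psi(\Lambda_n)\le320\,S,\qquad S=\E\Big[1\wedge\frac1N\sum_{p<n}r(U_p;O_{p:n-1}\,|\,O_{0:p-1})\Big].
\]
\end{lmm}

\begin{proof}
Write $O=O_{0:n-1}$, and let $\pi_p$ be the law of $U_{0:p}$ given $O_{0:p-1}$. Let $\pi^N_p$ be the empirical measure of the ancestral lines at time $p$. These lines are drawn conditionally independently from a law that we call $\mu_p$. We have $\Lambda_{p+1}=\Lambda_p\pi^N_p(g_p)/\pi_p(g_p)$. The usual unbiasedness property \cite{DM}, immediate by induction, states that for $f\ge0$
\begin{equation}\label{eq:unb}
\E[\Lambda_p\pi_p^N(f)\mid O]=\E[\Lambda_p\mu_p(f)\mid O]=\pi_p(f).
\end{equation}

\emph{Step 1: a martingale along the data.} Given $O_{0:p-1}$ and the particles up to time $p$, the observation $O_p$ has density $o\mapsto\pi_p(g_p(\cdot,o))$. Since $o\mapsto\pi^N_p(g_p(\cdot,o))$ integrates to one, $(\Lambda_p)$ is a supermartingale. Its mean is one by \eqref{eq:unb}, so it is a martingale. Let $\Omega_0=\{\max_{p\le n}\Lambda_p>9\}$. As $\psi$ is convex and $\psi(9)=4$, Doob's inequality gives
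\begin{equation}\label{eq:doob}
\PP(\Omega_0)\le\tfrac14\E\psi(\Lambda_n).
\end{equation}

\emph{Step 2: a martingale given the data.} Let $h_p(u)$ be the density of $O_{p:n-1}$ given $U_p=u$, evaluated at the data and normalized so that $\pi_p(h_p)=1$. Then $h_p(U_p)$ is the $p$th ratio in $S$, and $h_p\pi_p$ is the law of $U_{0:p}$ given $O$.

Let $\mathcal F_p$ be generated by $O$ and the particles up to time $p$. Put $\Gamma_p=\Lambda_p\pi^N_p(h_p)$ and $\Gamma_{-1}=1$. The backward recursion for $h_p$ gives $\Lambda_p\mu_p(h_p)=\Gamma_{p-1}$. So $(\Gamma_p)$ is an $(\mathcal F_p)$-martingale, and $\Gamma_{n-1}=\Lambda_n$.

For a path $u$ put $s_p=\sum_{t\le p}h_t(u_t)$, and split $\Gamma_p=\Gamma'_p+\Gamma''_p$, where
\[
\Gamma'_p=\Lambda_p\pi^N_p(h_p\one_{s_p\le N}),\qquad\Gamma''_p=\Lambda_p\pi^N_p(h_p\one_{s_p>N}).
\]
Since $s_p$ increases with $p$, $(\Gamma''_p)$ is a nonnegative submartingale started at $\Gamma''_{-1}=0$. By \eqref{eq:unb}, $\E\Gamma''_{n-1}=\PP(s_{n-1}(U)>N)\le S$.

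Let $\tau$ be the first $p$ with $\Lambda_{p+1}>9$, and $\tau=n-1$ if there is none. This is an $(\mathcal F_p)$-stopping time, and $\Lambda_p\le9$ for $p\le\tau$. We have $\Gamma_\tau-1=\Delta'+\Delta''$, where
\[
\Delta'=\sum_{p\le\tau}\big(\Gamma'_p-\E[\Gamma'_p\mid\mathcal F_{p-1}]\big)
\]
and $\Delta''$ is defined in the same way from $\Gamma''$. Orthogonality of the increments and \eqref{eq:unb} give
\[
\E\Delta'^2\le\frac9N\sum_p\E\big[\Lambda_p\mu_p(h_p^2\one_{s_p\le N})\big]=\frac9N\,\E\sum_ph_p(U_p)\one_{s_p(U)\le N}\le9S .
\]
The variable $\Delta''$ is $\Gamma''_\tau$ minus its nonnegative compensator, so $\E|\Delta''|\le2\E\Gamma''_\tau\le2S$. Now $\psi(x)\le|x-1|\wedge|x-1|^2$ and $|a+b|\wedge|a+b|^2\le4a^2+2|b|$. Hence $\E\psi(\Gamma_\tau)\le40S$.

\emph{Step 3: removing the stopping.} Outside $\Omega_0$ we have $\Lambda_n=\Gamma_\tau$, and both variables have mean one. Using $\sqrt x\le\frac54+\psi(x)$ and \eqref{eq:doob},
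\[
\tfrac12\E\psi(\Lambda_n)=1-\E\sqrt{\Lambda_n}\le\tfrac12\E\psi(\Gamma_\tau)+\E\big[\sqrt{\Gamma_\tau};\Omega_0\big]\le60S+\tfrac5{16}\E\psi(\Lambda_n).
\]
Since $\E\psi(\Lambda_n)\le2$, rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We treat the variables to be predicted as part of the last observation. Put $O_p=Y_p$ for $p<n-1$, put $O_{n-1}=(Y_{n-1},\T_n,X_n)$, and write $O=O_{0:n-1}$.

\emph{Step 1: one island along the true environment.} Let $\PP^\circ$ be the joint law of the model and of one island $\tilde X_p=(\T_p,\xi_p)$, $p<n$, whose label is the true environment. Given $\T_{0:n}$, its $k$th inner system is a bootstrap filter for process $k$. Take $(Y^k_{n-1},X^k_n)$ as the last observation of that filter, and let $R^k$ be its estimated likelihood divided by the true one.

Given $\T_{0:n}$, the $R^k$ are independent with mean one. Put $R=\prod_kR^k$. The inequality $1-\prod a_k\le\sum(1-a_k)$ for $a_k\in[0,1]$, applied to $a_k=\E^\circ[\sqrt{R^k}\mid\T_{0:n}]$, and Lemma \ref{lem:one} give
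\begin{equation}\label{eq:R}
\E^\circ\psi(R)\le\sum_k\E^\circ\psi(R^k)\le320\,S_2 .
\end{equation}

\emph{Step 2: the island as a hidden state.} Let $\tilde\PP=R\cdot\PP^\circ$. Multiplication by $R$ replaces the quenched likelihoods by their particle estimates. Hence, under $\tilde\PP$, the sequence $(\tilde X_p,O_p)$ is a hidden Markov model with kernels $\tilde M_p$. Its observation densities are $\tilde G_p$ for $p<n-1$, and the last one is
\[
\tilde G_{n-1}(\tilde x)\;m^\T_n(\theta,\T_n)\prod_k\frac{d\phi^k_n(\tilde x,\T_n;\cdot)}{dx^k}(X^k_n).
\]
Its bootstrap filter with $N_1$ particles is the labeled island algorithm. Also $\E^\circ[R\mid\T_{0:n},O]=1$, so $(\T_{0:n},O)$ has its original law under $\tilde\PP$.

Consider the two filtrations $\mathcal A_p=\sigma(\tilde X_{0:p},O_{0:p-1})$ and $\mathcal B_p=\sigma(\tilde X_{0:p},O)$, and the martingales $a_p=\E^\circ[R\mid\mathcal A_p]$ and $b_p=\E^\circ[R\mid\mathcal B_p]$. By Bayes' formula, $b_p/a_p$ is the ratio of the conditional densities of $O_{p:n-1}$ given $\mathcal A_p$ under $\tilde\PP$ and under $\PP^\circ$. Under $\PP^\circ$, the particles $\xi_{0:p}$ are generated from $(\T_{0:p},Y_{0:p-1})$ and independent noise, so they may be dropped from the conditioning. Therefore the ratios of Lemma \ref{lem:one} for the model $\tilde\PP$ are
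\[
\tilde r(\tilde X_p;O_{p:n-1}\,|\,O_{0:p-1})=\frac{b_p}{a_p}\,I_p .
\]

For every event $\Omega'$, the triangle inequality in $L^2(\Omega')$ gives
\[
\Big(\sqrt{\tilde\PP(\Omega')}-\sqrt{\PP^\circ(\Omega')}\Big)^2\le\E^\circ\psi(R).
\]
By optional stopping, the event $\Omega_1=\{\max b_p>4\}$ satisfies $\tilde\PP(\Omega_1)\ge4\PP^\circ(\Omega_1)$. Likewise $\Omega_2=\{\min a_p<1/4\}$ satisfies $\tilde\PP(\Omega_2)\le\PP^\circ(\Omega_2)/4$. It follows that $\tilde\PP(\Omega_1\cup\Omega_2)\le5\E^\circ\psi(R)$. Outside these events $b_p/a_p\le16$ for all $p$. So Lemma \ref{lem:one} and \eqref{eq:R} give, for the outer filter,
\[
\E\psi(\Lambda_n)\le320\,(16S_1+1600S_2).
\]

\emph{Step 3: conclusion.} By \eqref{eq:est},
\[
\Lambda_n=\frac{\hat Z_n}{Z_n}\,\frac{d\hat\eta_n}{d\eta_n}(\T_n,X_n).
\]
Since $\E\Lambda_n=1=\E[\hat Z_n/Z_n]$, the measure $\hat Z_n\hat\eta_n$ has almost surely no part singular to $\eta_n$. Given $Y_{0:n-1}$ and the islands, $(\T_n,X_n)$ has law $\eta_n$. Let $\Delta$ be the $L^1$ distance between $(\hat Z_n/Z_n)\hat\eta_n$ and $\eta_n$. By Cauchy--Schwarz,
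\[
\E\Delta=\E|\Lambda_n-1|\le2\sqrt{\E\psi(\Lambda_n)} .
\]
Both $|\hat Z_n/Z_n-1|$ and $\|\hat\eta_n-\eta_n\|$ are at most $\Delta$.
\end{proof}

\subsection{Dependence on the size of the population}
Let $\rho=e^{-\lambda}\in(0,1)$. The conditions below are required uniformly in $k$, $p<n$ and the past data. Each involves only one process at a time.
\begin{itemize}
\item[(J)] $\E J^k_p\le A$.
\item[(F)] $\ET$ has $q\ge2$ elements, and $D_2(\kappa^k_{\theta_{0:p}}|\kappa^k_{\theta'_{0:p}})\le A\rho^{2L}$ whenever the last $L\ge1$ coordinates of the two histories agree.
\item[(L)] $\ET=[0,1]^d$, $D_2(M^\T_{p+1}(\theta,\cdot)|M^\T_{p+1}(\theta',\cdot))\le A$ for all $\theta,\theta'$, and
\[
D_2(\kappa^k_{\theta_{0:p}}|\kappa^k_{\theta'_{0:p}})\le A\Big(\sum_{\ell=0}^p\rho^\ell|\theta_{p-\ell}-\theta'_{p-\ell}|_\infty\Big)^2 .
\]
\end{itemize}
They follow from a standard mixing condition.
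\begin{itemize}
\item[(M)] The reference measures of the processes are probabilities. For some $\varepsilon\in(0,1)$, we have $\varepsilon\le m^k_{\theta,p}\le1/\varepsilon$, and $G^k_{\theta,p}(x,y)\le\bar G^k_{\theta,p}(y)$ with $\int\bar G^k_{\theta,p}(y)\,dy\le1/\varepsilon$.
\end{itemize}
Recall the Hilbert metric $d_H(\mu,\nu)=\operatorname{osc}\log(d\mu/d\nu)$. It does not increase when both measures are multiplied by the same nonnegative function. By Birkhoff's theorem \cite{Bi,LO}, a kernel as in (M) contracts it by a factor at most $(1-\varepsilon^2)/(1+\varepsilon^2)$. Under (M), we let $\rho\in(0,1)$ be any common bound on these contraction factors.

\begin{prpstn}\label{prop:mix}
Condition (M) implies (J), and it implies (F) if $\ET$ is finite. If also $\log m^k_{\theta,p}$ and $\log G^k_{\theta,p}$ are uniformly Lipschitz in $\theta$, the last inequality of (L) holds.
\end{prpstn}

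\begin{proof}
Fix the environment and the past data. Let $w(x,\cdot)$ be the density of $(Y^k_{p:n-1},X^k_n)$ given $X^k_p=x$, and write $\eta$ for the quenched predictor. Replacing $G^k_{\theta_p,p}$ by $\bar G^k_{\theta_p,p}$ and $m^k_{\theta_{p+1},p+1}$ by $1/\varepsilon$ gives a majorant $\bar w$ that does not depend on $x$ and has integral at most $\varepsilon^{-2}$. The conditional mean of $J^k_p$ is $\int\eta(w^2)/\eta(w)\le\int\bar w$. This proves (J).

For equivalent probabilities, $\varphi(t)=\log\int(d\mu/d\nu)^td\nu$ vanishes at $0$ and $1$. Its second derivative is a variance, and is at most $d_H(\mu,\nu)^2/4$. Hence
\begin{equation}\label{eq:hil}
D_2(\mu|\nu)=\varphi(2)-2\varphi(1)+\varphi(0)\le d_H(\mu,\nu)^2/4 .
\end{equation}
Suppose the last $L\le p$ labels agree. The two predictors at time $p-L+1$ are within Hilbert distance $4\log(1/\varepsilon)$, and they then undergo the same $L-1$ contracting steps. With \eqref{eq:hil}, this gives (F).

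In the Lipschitz case, with constant $c$, put $\delta_p=d_H(\eta^k_{\theta_{0:p}},\eta^k_{\theta'_{0:p}})+2c|\theta_p-\theta'_p|_\infty$. This bounds the distance between the two measures $\kappa^k$, and between the two updated filters. Hence $\delta_p\le\rho\delta_{p-1}+4c|\theta_p-\theta_p'|_\infty$, with $\delta_{-1}=0$. Iterate and use \eqref{eq:hil}.
\end{proof}

We say that the environment \emph{has entropy rate $H$} if it is a stationary irreducible finite chain and $H=-\E\log M^\T(\T_0,\T_1)$.

\begin{thrm}\label{thm:upper}
Assume (J).
\begin{itemize}
\item[(i)] Under (F),
\[
\Err_n\le C\sqrt n\,\bigg(\sqrt{\frac{K^{\log q/(2\lambda)}}{N_1}}+\sqrt{\frac K{N_2}}\bigg).
\]
\item[(ii)] Under (F), if the environment has entropy rate $H$, then for every $\delta>0$ there are $C,c>0$ such that
\[
\Err_n\le C\sqrt n\,\bigg(\sqrt{\frac{K^{H/(2\lambda)+\delta}}{N_1}}+\sqrt{\frac K{N_2}}+K^{-c}\bigg).
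\]
\item[(iii)] Under (L), the bound of (i) holds with $K^{\log q/(2\lambda)}$ replaced by
\[
\exp\Big\{\frac d{8\lambda}\log^2K+C\log K\log\log K\Big\}.
\]
\end{itemize}
\end{thrm}

The proof groups together the histories that the population cannot tell apart.

\begin{lmm}\label{lem:cells}
Suppose that for each $p<n$ there are at most $m$ disjoint sets of histories $\theta_{0:p}$, called cells, whose union contains $\T_{0:p}$ with probability at least $1-\beta$. Suppose that any two histories $\theta,\theta'$ in the same cell satisfy
\begin{equation}\label{eq:cell}
D_2\big(M^\T_{p+1}(\theta_p,\cdot)\,\big|\,M^\T_{p+1}(\theta'_p,\cdot)\big)+\sum_kD_2(\kappa^k_\theta|\kappa^k_{\theta'})\le a .
\end{equation}
Then $S_1\le n(\beta+me^a/N_1)$.
\end{lmm}

\begin{proof}
Condition on $Y_{0:p-1}$. Let $\mu$ be the law of $\T_{0:p}$, and $w_\theta$ the density of $(Y_{p:n-1},\T_n,X_n)$ given $\T_{0:p}=\theta$. This future is produced from $(\T_{p+1},X_p,Y_p)$ by a kernel that does not involve $\theta$. That triple has law $M^\T_{p+1}(\theta_p,\cdot)\otimes\bigotimes_k\kappa^k_\theta$. So \eqref{eq:cell} gives $\int w_\theta^2/w_{\theta'}\le e^a$ within a cell.

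Let $\mathsf C$ be a cell of positive mass and $\mu_{\mathsf C}=\mu(\cdot\mid\mathsf C)$. We have $\mu(w)\ge\mu(\mathsf C)\mu_{\mathsf C}(w)$. By convexity of $1/x$,
\[
\E[I_p\one_{\mathsf C}(\T_{0:p})\mid Y_{0:p-1}]=\int_{\mathsf C}\mu(d\theta)\int\frac{w_\theta^2}{\mu(w)}
\le\iint\mu_{\mathsf C}(d\theta)\mu_{\mathsf C}(d\theta')\int\frac{w_\theta^2}{w_{\theta'}}\le e^a .
\]
Sum over the cells and over $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By (J), $S_2\le AKn/N_2$. By Theorem \ref{thm:general}, it remains to choose the cells. Let $L=\lceil\log K/(2\lambda)\rceil$, so that $K\rho^{2L}\le1$.

(i) Group the histories by their last $L$ coordinates, using singletons if $p<L$. Then $\beta=0$, $a=A$ and $m=q^L\le qK^{\log q/(2\lambda)}$.

(ii) Call a word of length $L$ typical if its probability is at least $e^{-L(H+2\lambda\delta)}$. There are at most $CK^{H/(2\lambda)+\delta}$ such words. Up to a bounded term, the log-probability of $\T_{0:L-1}$ is an additive functional of the finite irreducible chain of transitions. By the Chernoff bound for such chains, the atypical words have total probability at most $Ce^{-c'L}\le CK^{-2c}$. Keep only the cells of (i) that correspond to typical words or, if $p<L$, to prefixes of typical words.

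(iii) For each $\ell<L$ with $\ell\le p$, cut the range of $\theta_{p-\ell}$ into $\lceil L\sqrt K\rho^\ell\rceil^d$ equal cubes. Leave the older coordinates free. Within a cell,
\[
\sum_\ell\rho^\ell|\theta_{p-\ell}-\theta'_{p-\ell}|_\infty\le K^{-1/2}+\frac{\rho^L}{1-\rho}\le CK^{-1/2},
\]
so $a\le C$. Since $\sqrt K\rho^\ell\ge1$ for $\ell<L$,
\[
\log m\le d\sum_{\ell<L}\Big(\log(2L)+\tfrac12\log K-\lambda\ell\Big)\le\frac d{8\lambda}\log^2K+C\log K\log\log K.\qedhere
\]
\end{proof}

In a finite environment, polynomial cost survives when the forgetting holds only on average. No compactness or boundedness is then needed.

\begin{thrm}\label{thm:avg}
Let $\ET$ have $q$ elements. Assume that $\E(J^k_p)^\alpha\le A$ for some $\alpha\in(0,1]$, and that for $1\le L\le p$
\[
\E\big\|\eta^k_{\T_{0:p}}-\Law(X^k_p\mid\T_{p-L+1:p},Y^k_{0:p-1})\big\|\le A\rho^L .
\]
Then $\Err_n^2\le Cn\,(q^L/N_1+K\rho^L+K/N_2^\alpha)$ for every $L\ge1$. In particular, error $\epsilon$ is reached at a cost polynomial in $Kn/\epsilon$.
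\end{thrm}

\begin{proof}
The inequality $1\wedge\sum x_p\le\sum x_p^\alpha$ gives $S_2\le AKn/N_2^\alpha$. For $p<L$, Lemma \ref{lem:cells} and its proof, with singleton cells, give $\E I_p\le q^L$.

Let $p\ge L$, and define $w=w_{\T_{0:p}}$ and $\mu$ as in that proof. For a word $v$ of length $L$, let $w'_v$ be the density of the future when $\T_p$ is the last letter of $v$ and the $X^k_p$ are independent with laws $\Law(X^k_p\mid\T_{p-L+1:p}=v,Y^k_{0:p-1})$. For the true word $v$, the expected total variation distance between $w$ and $w'_v$ is at most $AK\rho^L$.

On $\{w>2w'_v\}$ we have $w\le2(w-w'_v)$, so this event has probability at most $2AK\rho^L$. Outside it, $I_p\le2\sum_{v'}w'_{v'}/\mu(w)$, and the right side has mean at most $2q^L$. Hence $S_1\le2n(AK\rho^L+q^L/N_1)$, and Theorem \ref{thm:general} applies. For the last assertion, take $L$ of order $\log(Kn/\epsilon)$.
\end{proof}

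\subsection{Time uniform bound}
We now forecast the next $T$ observations of the whole population. The target is $\mathcal P_n=\Law(Y_{n:n+T-1}\mid Y_{0:n-1})$.

Fix an integer $W$. For each $s\in\{W,2W,\dots\}$, start a fresh copy of the algorithm at time $s-W$. It runs for $W$ steps with all likelihoods set to one, and then assimilates $Y_s,Y_{s+1},\dots$ in the usual way. We use this copy at times $s+W\le n<s+2W$, and the ordinary algorithm for $n<2W$. At most three copies run at once. The forecast $\hat{\mathcal P}_n$ is obtained by propagating the current estimate \eqref{eq:est} through the model.

\begin{thrm}\label{thm:unif}
Assume (M), that the environment has entropy rate $H$, and that the kernels and likelihoods do not depend on time. Let $\bar\Err_n$ be the right side of Theorem \ref{thm:upper} (i) or (ii). There is $C$ such that, for $W\ge C\log K$,
\[
\sup_{n\ge1}\E\|\hat{\mathcal P}_n-\mathcal P_n\|\le C\sqrt{\frac{T\log K}W}+\bar\Err_{3W}.
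\]
Thus, for fixed $T$, any fixed accuracy is maintained for all time at a cost of $K^{2+H/(2\lambda)+o(1)}$ per step.
\end{thrm}

\begin{proof}
For $n<2W$, use Theorem \ref{thm:upper}. Now let $s+W\le n<s+2W$.

\emph{Step 1: the law at the restart.} Let $\nu_t$ be the law of $V_t=(\T_t,X_t)$, and put $\gamma=K(1-\varepsilon)^W$. For $t\ge W$, couple $V_t$ and $V_W$ by using the same last $W+1$ values of the environment, which stationarity allows. By (M), the two versions of each process can be made to meet with probability at least $\varepsilon$ at each step. So $\|\nu_t-\nu_W\|\le\gamma$. This holds for every $W$. Hence $\nu_t$ converges to an invariant law $\nu_*$, and $\|\nu_*-\nu_W\|\le\gamma$.

Shift the time $s$ to $0$ and put $j=n-s$. Write $\E_\nu$ for the expectation when $V_0\sim\nu$. Let $\Phi$ be the law of $Y_{j:j+T-1}$ given $(V_0,Y_{0:j-1})$, which does not depend on $\nu$. Let $Q_W$ and $Q_*$ be the laws of $Y_{j:j+T-1}$ given $Y_{0:j-1}$, under $\nu_W$ and $\nu_*$ respectively.

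The true forecast $\mathcal P_n$ is the conditional mean of $\Phi$ given all the past data. The estimate $\hat{\mathcal P}_n$ depends only on $Y_{0:j-1}$ and on independent noise. By Jensen's inequality,
\[
\E\|\hat{\mathcal P}_n-\mathcal P_n\|\le\E_{\nu_s}\|\hat{\mathcal P}_n-\Phi\|\le\gamma+\E_{\nu_W}\|\hat{\mathcal P}_n-Q_W\|+\E_{\nu_W}\|Q_W-\Phi\| .
\]
Under $\nu_W$, the copy in use is the algorithm for a correctly specified model whose first $W$ observations are trivial. That model satisfies (M), so the middle term is at most $\bar\Err_{3W}$. By Jensen's inequality again, the last term is at most
\[
2\E_{\nu_W}\|Q_*-\Phi\|\le2\gamma+2\E_{\nu_*}\|Q_*-\Phi\| .
\]

\emph{Step 2: the memory of the population.} Work under $\nu_*$. Let $\MI$ denote mutual information, and put $e_t=\MI(V_0;Y_t\mid Y_{0:t-1})$. The Markov property and stationarity give
\[
e_{t+1}\le\MI(V_0,Y_0,V_1;Y_{t+1}\mid Y_{1:t})=\MI(V_1;Y_{t+1}\mid Y_{1:t})=e_t .
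\]
With $L=\lceil\log K/(2\lambda)\rceil$, the chain rule and data processing give
\[
\sum_{t\ge L}e_t\le\MI(V_0;V_L\mid Y_{0:L-1})\le(L+1)\log q+\MI(X_0;X_L\mid\T_{0:L},Y_{0:L-1}).
\]
Given $X_0$, $\T_{0:L}$ and $Y_{0:L-1}$, the law of $X_L$ is a product. Changing $X_0$ moves each factor by at most $4\log(1/\varepsilon)\rho^{L-1}$ in the Hilbert metric. By \eqref{eq:hil} and convexity of relative entropy, the last mutual information is at most $CK\rho^{2L}\le C$.

Since $(e_t)$ is nonincreasing, $e_t\le C\log K/W$ for $t\ge W\ge2L$. Pinsker's inequality now gives
\[
\E_{\nu_*}\|Q_*-\Phi\|\le\Big(\frac12\sum_{t=j}^{j+T-1}e_t\Big)^{1/2}\le C\sqrt{\frac{T\log K}W}.
\]
Finally, $\gamma$ is absorbed in this term when $W\ge C\log K$.
\end{proof}

Suppose that process $k$ has finitely many states, that $G^k$ does not depend on $\theta$, and that the densities $G^k(x,\cdot)$ are linearly independent. Every function of its state is then of the form $\int G^k(x,y)\varphi(y)\,dy$ with $\varphi$ bounded. In this case the theorem also controls the predictor of the hidden state $X^k_n$, uniformly in time.

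\section{Asymptotic analysis for large populations}\label{sec:lower}

\subsection{Optimality among all mixtures of product measures}
Call an \emph{$N$-island law} any probability of the form
\[
\nu(d\theta,dx)=\sum_{i=1}^N\alpha_i(d\theta)\prod_{k=1}^K\nu^k_{i,\theta}(dx^k),
\]
where the $\alpha_i$ are nonnegative measures and the $\nu^k_{i,\theta}$ are probability kernels. The estimator $\hat\eta_n$ is an $N_1$-island law. This remains true with other proposals or selection schemes, with rejuvenation moves, or with exact inner filters. We allow $\nu$ to be any measurable function of $Y_{0:n-1}$ and of independent noise, with no limit on computing time.

The following model is time-homogeneous and has identical processes. Let $\ET\subset[0,1]^d$ and $b=(1-\rho)/(2d)$. The state is $X^k_p=(U^k_p,\sigma^k_p)\in\{\pm1\}^d\times\{\pm1\}$. The vector $U^k_p$ is drawn uniformly at each step, and then the sign $\sigma^k_p$ is drawn with mean
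\begin{equation}\label{eq:spin}
\rho\,\sigma^k_{p-1}+b\,\langle U^k_p,\T_p\rangle,\qquad\sigma^k_{-1}=0 .
\end{equation}
The observation is $Y^k_p=U^k_p$. Given the environment and the $U$'s, the mean of $\sigma^k_p$ is
\[
b\sum_{\ell=0}^p\rho^\ell\langle U^k_{p-\ell},\T_{p-\ell}\rangle\in[-\tfrac12,\tfrac12].
\]
Two signs with means $u,u'$ in this interval satisfy $D_2\le\frac43(u-u')^2$. So (F) holds with rate $\rho$ when $\ET$ is finite, and (L) holds when the $\T_p$ are independent and uniform on the cube. Condition (M) holds for some $\varepsilon$, which gives (J). For a finite environment we take $d=1$ and $\ET=\{1/q,2/q,\dots,1\}$.

\begin{thrm}\label{thm:lower}
In the model \eqref{eq:spin}, let $n\ge\log K/(2\lambda)$ and let $\nu$ be an $N$-island law.
\begin{itemize}
\item[(i)] Let the $\T_p$ be independent and uniform on $q$ points. There is $c>0$ such that $N\le cK^{\log q/(2\lambda)}$ implies $\E\|\nu-\eta_n\|\ge1/2$.
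\item[(ii)] Let the environment be any chain with entropy rate $H$, and let $\delta>0$. If $N\le K^{H/(2\lambda)-\delta}$, then $\E\|\nu-\eta_n\|\to1$ as $K\to\infty$.
\item[(iii)] Let the $\T_p$ be independent and uniform on $[0,1]^d$. There is $C$ such that $\E\|\nu-\eta_n\|\to1$ whenever
\[
\log N\le\frac d{8\lambda}\log^2K-C\log K\log\log K .
\]
\item[(iv)] For $d=1$, the labeled island algorithm can satisfy $\Err_n\le1$ only if $N_2\log(4N_1)\ge K/6$.
\end{itemize}
\end{thrm}

\begin{proof}
We read the past environment from the present states. Fix $L\le n$ and radii $t_1,\dots,t_L>0$. For a state $x$ with signs $\sigma^k$, put
\[
f_\ell(x)=\frac1{Kb\rho^\ell}\sum_{k=1}^K\sigma^kY^k_{n-\ell}\in\RR^d,\qquad
\beta=\sum_{\ell=1}^L\frac d{Kb^2\rho^{2\ell}t_\ell^2}.
\]
Fix the data. Under any product measure, each coordinate of $f_\ell$ has variance at most $1/(Kb^2\rho^{2\ell})$. Let $v_{i,\theta,\ell}$ be the mean of $f_\ell$ under $\bigotimes_k\nu^k_{i,\theta}$, and let
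\[
\mathsf D=\big\{(\theta,x):\ \text{for some }i,\ |f_\ell(x)-v_{i,\theta,\ell}|_\infty<t_\ell\text{ for all }1\le\ell\le L\big\}.
\]
Chebyshev's inequality gives $\nu(\mathsf D)\ge1-\beta$.

Now condition on the environment instead. The $K$ terms of $f_\ell(X_n)$ are independent, and $\E[f_\ell(X_n)\mid\T]=\T_{n-\ell}$. So with probability at least $1-\beta$, we have $|f_\ell(X_n)-\T_{n-\ell}|_\infty<t_\ell$ for all $\ell$. Since $\E\eta_n(\mathsf D)=\PP((\T_n,X_n)\in\mathsf D)$, we obtain
\begin{equation}\label{eq:low}
\E\|\nu-\eta_n\|\ge1-2\beta-\PP\big(\exists i\ \forall\ell:\ |\T_{n-\ell}-v_{i,\T_n,\ell}|_\infty<2t_\ell\big).
\end{equation}
The observations are independent of the environment, and hence so is the family $(v_{i,\theta,\ell})$.

In the finite case, take $t_\ell=1/(4q)$. Then $\beta\le C/(K\rho^{2L})$. An open interval of length $1/q$ contains at most one point of $\ET$. So, for each value of $\T_n$, the event in \eqref{eq:low} confines $\T_{n-L:n-1}$ to at most $N$ words.

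(i) Take $L=\lfloor\log K/(2\lambda)\rfloor-L_0$, with a constant $L_0$ large enough that $\beta\le1/8$. The probability in \eqref{eq:low} is at most $Nq^{-L}\le cq^{L_0+1}$, which is at most $1/4$ for small $c$. If $L<1$, the same choice of $c$ makes the statement vacuous.

(ii) Take $L=\lfloor\log K/(2\lambda)-\sqrt{\log K}\rfloor$, so that $\beta\to0$. The word $\T_{n-L:n}$ is confined to a set, independent of it, of size at most $qN$. For large $K$ we have $qN\le e^{(H-\lambda\delta)L}$. The probability tends to zero by the Shannon--McMillan theorem.

(iii) Take $L=\lfloor\log K/(2\lambda)\rfloor$ and $t_\ell=L\rho^{-\ell}K^{-1/2}$. Then $\beta=d/(b^2L)\to0$, and the probability is at most
\[
N\prod_{\ell=1}^L(4t_\ell)^d=N\exp\Big\{-\frac d{8\lambda}\log^2K+O(\log K\log\log K)\Big\}.
\]

(iv) The ratio $\hat Z_1/Z_1$ is an average of $N_1$ products. Each product has $K$ independent factors, distributed as $\zeta=2\,\mathrm{Bin}(N_2,1/2)/N_2$. On $[0,2]$ we have $\psi(x)\ge(x-1)^2/6$, so
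\[
\E\sqrt\zeta=1-\tfrac12\E\psi(\zeta)\le1-\frac1{12N_2}.
\]
The square root is subadditive, and $(\hat Z_p/Z_p)$ is a martingale by Lemma \ref{lem:one}. Hence $\E(\hat Z_n/Z_n)^{1/2}\le\sqrt{N_1}\,e^{-K/(12N_2)}$, and
\[
\Err_n\ge2\,\E(1-\hat Z_n/Z_n)_+\ge2\big(1-\sqrt{N_1}\,e^{-K/(12N_2)}\big).\qedhere
\]
\end{proof}

For $N_2=1$, part (iv) is the exponential cost of the bootstrap filter. Combining the upper and lower bounds gives the critical exponents.

\begin{crllr}
Fix $\lambda>0$ and an environment with entropy rate $H$. Let $N_1=\lceil K^{\alpha_1}\rceil$, $N_2=\lceil K^{\alpha_2}\rceil$ and $\log K/(2\lambda)\le n\le K^{o(1)}$.
\begin{itemize}
\item If $\alpha_1>H/(2\lambda)$ and $\alpha_2>1$, then $\Err_n\to0$ as $K\to\infty$, uniformly over the models satisfying (J) and (F) with a given constant $A$.
\item If $\alpha_1<H/(2\lambda)$ or $\alpha_2<1$, then $\liminf\Err_n\ge1$ in the model \eqref{eq:spin}.
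\end{itemize}
\end{crllr}

\subsection{Estimating one bit of the environment}
Total variation on $K$ processes is a demanding criterion. The next example shows that the exponent $\log q/(2\lambda)$ is needed even to estimate the current label.

Fix $\rho$. For integers $L\ge1$ and $q\ge2$, put
\[
a=\rho^{L+2},\qquad K=\lceil8a^{-2}L\log q\rceil .
\]
The labels $\T_0,\dots,\T_{L-1}$ are independent and uniform on $\{1,\dots,q\}$. Independently of them, $\T_L=\T_{L+1}$ is uniform on $\{1,2\}$. Signs $u^k_p(\theta)$ are given for $p<L$, and $u^k_p=1$ for $p\ge L$. The states are
\[
X^k_p=u^k_p(\T_p)\,\zeta^k_p\,X^k_{p-1},\qquad X^k_{-1}=1,
\]
where the $\zeta^k_p$ are independent signs of mean $\rho$. Nothing is observed before time $L$. The observation $Y^k_L$ is a sign of mean $\rho X^k_L$ if $\T_L=1$, and a fair sign if $\T_L=2$. This model satisfies (M) with contraction factor $\rho$. Let $P$ and $\hat P$ be the probabilities of $\{\T_{L+1}=1\}$ under $\eta_{L+1}$ and $\hat\eta_{L+1}$.

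In the \emph{noisy parity problem} with parameters $(q,L)$, one receives independent pairs $(u^k,z^k)$ with $u^k$ uniform on $\{\pm1\}^q$. One must decide between two equally likely cases. Either the $z^k$ are fair signs, or $z^k$ is the product of $L$ hidden coordinates of $u^k$, flipped with probability $1/4$. The hidden coordinates are chosen uniformly and are the same for all $k$.

\begin{prpstn}\label{prop:bit}
\begin{itemize}
\item[(i)] Fix $q$, draw the $u^k_p(\theta)$, $p<L$, as independent fair signs, and let $L\to\infty$. If $N_1=o\big((K/\log K)^{\log q/(2\lambda)}\big)$, then $\liminf\E|\hat P-P|\ge1/4$, whatever $N_2$ is.
\item[(ii)] Let $L=\lceil\log q\rceil$ and $q\to\infty$. Suppose that some algorithm of any kind estimates $P$ with mean absolute error at most $1/10$ in time $q^{o(\log K)}$, for every choice of the signs $u$. Then the noisy parity problem is solved with probability at least $3/4$ in time $q^{o(\log q)}$.
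\end{itemize}
\end{prpstn}

\begin{proof}
Put $\chi^k(\theta)=\prod_{p<L}u^k_p(\theta_p)$. Given $\T_{0:L-1}=\theta$ and $\T_L=1$, the density of $Y_L$ with respect to fair signs is
\[
g_\theta=\prod_k\big(1+aY^k_L\chi^k(\theta)\big).
\]
If the $Y^k_L\chi^k(\theta)$ are independent fair signs, then
\begin{equation}\label{eq:aff}
\E\sqrt{g_\theta}\le(1-a^2/8)^K\le q^{-L}.
\end{equation}
By subadditivity of the square root, the laws of $Y_L$ given $\T_L=1$ and given $\T_L=2$ have Hellinger affinity at most $q^{-L/2}$. Hence, for every $u$,
\begin{equation}\label{eq:P}
\E|P-\one_{\T_L=1}|=2\E[P(1-P)]\le\E\sqrt{P(1-P)}\le q^{-L/2}.
\end{equation}

(i) The assumption means that $N_1q^{-L}\to0$. All selections before time $L$ are uniform. So the label history $\theta^i$ of each island up to time $L-1$ is uniform and independent of $(\T,u,Y)$. With probability $1-o(1)$, no island has the true history.

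At time $L$, an island with label $2$ has potential one. An island with label $1$ has a potential whose conditional mean, given the labels and $(\T,u,Y)$, is $g_{\theta^i}$. If its history is wrong, the $Y^k_L\chi^k(\theta^i)$ are independent fair signs. By Jensen's inequality and \eqref{eq:aff}, the square roots of the potentials of such islands have total mean at most $N_1q^{-L}$. So the total potential of the islands with label $1$ tends to zero in probability.

With probability $1/4$, we have $\T_L=1$ while the first island has label $2$. On this event $\hat P\to0$ in probability, whereas $P\to1$ by \eqref{eq:P}.

(ii) Given $K=q^{O(1)}$ pairs, set $u^k_p=u^k$ for $p<L$. Let $Y^k_L$ be $z^k$ multiplied by an independent sign of mean $2a$. These data follow the model, with $\T_L=1$ in the parity case. Answer ``parity'' if the estimate of $P$ exceeds $1/2$. By \eqref{eq:P} and Markov's inequality, the error probability is at most $1/5+o(1)$.
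\end{proof}

The known algorithms for the noisy parity problem take time $q^{\Omega(L)}$; see \cite{Va}. It is conjectured, but not proved, that this is necessary. The proof of Theorem \ref{thm:upper} (i) gives cost $q^{O(\log K)}$ for the island algorithm. Under the conjecture, no algorithm improves this exponent by more than a constant factor.

\section{Example of application}\label{sec:ex}

We return to the fleet \eqref{eq:fleet}. Its positions are unbounded and not ergodic, and its environment is continuous and nonlinear. The cost is nevertheless polynomial, because the past environment acts on all the mobiles through one vector of $\RR^3$.

\begin{prpstn}
For the model \eqref{eq:fleet} and $\epsilon\in(0,1)$, we have $\Err_n\le\epsilon$ as soon as
\[
N_1\ge Cn\epsilon^{-2}\big(K\log(2n/\epsilon)\big)^{3/2},\qquad N_2\ge Cn\epsilon^{-2}K .
\]
\end{prpstn}

\begin{proof}
By the Kalman recursion, $\eta^k_{\theta_{0:p}}$ is Gaussian with mean $a^k_p+b_p$ and covariance $\Sigma_p$. Here $a^k_p$ does not depend on the environment, and
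\[
\Sigma^X\le\Sigma_p\le\Sigma^X+F_1\Sigma^YF_1^\top,\qquad
b_{p+1}=F_1\Sigma^Y(\Sigma_p+\Sigma^Y)^{-1}b_p+F_2\theta_{p+1},\qquad b_0=F_2\theta_0 .
\]
The state is fully observed and $\Sigma^X>0$, so $\Sigma_p$ converges to the stabilizing solution of the Riccati equation \cite[Chapter 4]{AM}. Products of the matrices multiplying $b_p$ therefore decay exponentially. As $f$ is bounded, $b_p(\T_{0:p})$ is the sum of a uniformly bounded vector and a centered Gaussian vector with uniformly bounded covariance.

For Gaussians with a common covariance $\Sigma$ and means differing by $v$, we have $D_2=v^\top\Sigma^{-1}v$. So the left side of \eqref{eq:cell} is at most $C+CK|b_p-b'_p|^2$. Define the cells by cutting the region $|b_p|_\infty\le C'\sqrt{\log(2n/\epsilon)}$ into cubes of side at most $K^{-1/2}$. Lemma \ref{lem:cells} applies with $a\le C$ and $m\le C(K\log(2n/\epsilon))^{3/2}$. The probability $\beta$ can be made an arbitrarily small multiple of $\epsilon^2/n$ by the choice of $C'$.

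It remains to check (J). Given the environment, each process is Gaussian. For a standard Gaussian pair with correlation $\varrho$, the ratio $r$ has mean $1/(1-\varrho^2)$. Passing to canonical variables gives $\E J^k_p=\det\Sigma_p/\det\Sigma^*_p$, where $\Sigma^*_p$ is the covariance of $X^k_p$ given the environment, $Y^k_{0:n-1}$ and $X^k_n$. Conditioning further on $X^k_{p+1}$ shows that
\[
(\Sigma^*_p)^{-1}\le\Sigma_p^{-1}+(\Sigma^Y)^{-1}+F_1^\top(\Sigma^X)^{-1}F_1 .
\]
Hence $\E J^k_p\le C$, and Theorem \ref{thm:general} completes the proof.
\end{proof}

\end{document}
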